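\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
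\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Clipped Sinkhorn Iterations for Capacity-Constrained Barycenters:\\
Quadratic Growth and Rates Independent of the Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy-regularized capacity-constrained barycenter problem has a natural
Sinkhorn-type iteration, in which the Gibbs density is clipped at the capacity.
We prove convergence rates for it that do not deteriorate as the regularization
$\epsilon$ tends to zero and that remain valid at $\epsilon=0$. The cost is
quadratic and the capacity is a constant multiple of the product reference
measure. The measures have densities bounded above and below, on connected
Lipschitz domains for the inputs and on a convex domain for the barycenter's
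reference. In dimension $d\ge3$, the dual gap after $k$ steps is
$O(k^{-(d+2)})$, uniformly in $\epsilon\in[0,1]$. It contracts geometrically,
again uniformly in $\epsilon$, for two-marginal transport and for barycenters
whose density is constrained to stay away from zero and from the capacity. The
plans converge in total variation at the square root of these rates. The main
step is a quadratic growth inequality for the dual problem, proved with a family
of divergence-free vector fields. In dimension two, the uniform contraction
fails already for the uniform measure on a disc.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transport plans and Wasserstein barycenters \cite{AC} are commonly computed by
adding an entropy term of strength $\epsilon$ and maximizing the dual objective
one block of potentials at a time \cite{Cuturi,BCCNP}. This is Sinkhorn's
algorithm. Its main weakness is that it slows down as $\epsilon$ becomes small.
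For two marginals, the classical bounds on the contraction factor have the form
$1-e^{-C/\epsilon}$ \cite{FL,Carlier}. For suitable continuous marginals they
improve to $1-\epsilon/C$, and this order is sharp \cite{CDV}. At $\epsilon=0$
the two steps become $c$-transforms, and the iteration stops after one round,
in general at a point that is not optimal.

Capacity-constrained transport, studied by Korman and McCann \cite{KM}, places
an upper bound on the density of the plan. Malagoda Gamage \cite{MG} introduced
the corresponding barycenter problem and its entropic regularization relative
to fixed measures $\nu_i\otimes\eta$. It is shown there that if dual maximizers
exist, then the optimal densities are Gibbs densities clipped at the capacity
$h_i$:
\[
q_i=\min\bigl\{h_i,\exp\bigl((\phi_i+\psi_i-c)/\epsilon\bigr)\bigr\}.
\]
That paper asks for the existence and regularity of the maximizers, and for a
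Sinkhorn-type method built on this formula together with its analysis.

We answer these questions for a constant capacity density $h_i\equiv\kappa>1$,
and find that clipping removes the degeneration at small $\epsilon$. Throughout,
the cost is quadratic, the inputs $\nu_i$ have densities bounded above and below
on connected Lipschitz domains in $\R^d$, and $\eta$ has such a density on a
convex domain. To treat transport and barycenters together, we require the
density of the barycenter with respect to $\eta$ to lie in
$[\delta,\kappa-\delta(\kappa-1)]$, where $\delta\in[0,1]$. The case $\delta=0$
is the barycenter problem of \cite{MG}. The case $\delta=1$ is transport to the
fixed target $\eta$.

Our first contribution is a convergence theorem
(Theorem~\ref{thm:rates}). If $d\ge3$, the dual gap $\Delta_k$ of the clipped
iteration satisfies
\begin{equation}\label{eq:intro}
\Delta_k\le\frac{C}{k^{d+2}}
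\qquad\text{and}\qquad
\Delta_{k+1}\le\Bigl(1-\frac{\max\{\epsilon,\delta\}}{C}\Bigr)\Delta_k,
\end{equation}
with $C$ independent of $\epsilon,\delta\in[0,1]$. The plans and the barycenter
are within $C\sqrt{\Delta_k}$ of the optimal ones in total variation. In
particular, the unregularized two-marginal problem, an infinite-dimensional
linear program, is solved at a geometric rate by alternately taking quantiles of
rows and columns. For $\delta=0$ we obtain a geometric rate for each
$\epsilon>0$, but the rate that we prove uniformly in $\epsilon$ is the
polynomial one. The dimension restriction cannot be dropped from the contraction
estimate: it fails for $d=2$ (Theorem~\ref{thm:disc}). Slower rates that are
uniform in $\epsilon$ still hold for $d=1,2$.

Our second contribution is the inequality behind \eqref{eq:intro}
(Theorem~\ref{thm:growth}). For $d\ge3$ and potentials with the natural
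Lipschitz bound, the dual gap controls $\sum_i\Var_{\nu_i}(\phi_i-\phi_i^*)$,
uniformly in $\epsilon$. No lower bound on the density of the barycenter is
needed. The difficulty is that at $\epsilon=0$ the Hessian of the dual is
carried by the free boundary of the saturated region, about whose shape and
regularity we assume nothing. We build divergence-free vector fields from pairs
of target points on opposite sides of this boundary. Weighted averages of these
fields reproduce every constant field, and this yields a bound on the gradient
of a perturbation in $H^{-1}$.

Integrable dual potentials for two marginals were constructed in \cite{KMS}, and
continuous ones for entropic barycenters without capacities in \cite{MG2}.
Scaling algorithms for capacity-constrained transport appear in
\cite{BCCNP,Wu}. General sublinear rates for Bregman projections are given in
\cite{Peyre}, and geometric convergence of gradient descent for quadratically
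regularized transport in \cite{GNR}; in both cases the constants depend on the
regularization. For $\epsilon=0$, $\delta=1$ and $\kappa=2$, our iteration is
Tukey's median polish \cite{Tukey}, also known as the $L^1$ Diliberto--Straus
algorithm, whose qualitative convergence is studied in \cite{LH}. We borrow three
ideas. Deducing a rate from dual growth and block ascent follows
\cite{Carlier,CDV}. Integrating the Hessian of the semi-dual along a segment
follows \cite{DM}. Deducing level-set bounds from an $L^2$ oscillatory integral
estimate is classical; see \cite{CCW}.

Section~\ref{sec:problem} sets up the primal and dual problems.
Section~\ref{sec:iteration} defines the iteration and proves dual attainment.
Section~\ref{sec:growth} establishes quadratic growth, and
Section~\ref{sec:rates} derives the rates. Section~\ref{sec:low} treats
dimensions one and two.

\section{Capacity-constrained transport and barycenters}\label{sec:problem}

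\begin{assumption}[Standing hypotheses]\label{ass}
Let $p\ge1$. The sets $X_1,\dots,X_p\subset\R^d$ are closures of bounded
connected Lipschitz domains, and $Y\subset\R^d$ is compact and convex with
nonempty interior. The probability measures $\nu_i$ on $X_i$ and $\eta$ on $Y$
have Lebesgue densities with values in $[\Lambda^{-1},\Lambda]$. The weights
$\lambda_i>0$ sum to one, $c(x,y)=\frac12|x-y|^2$, $\kappa>1$, and
$\epsilon,\delta\in[0,1]$.
\end{assumption}

We write
\[
\xi_i:=\nu_i\otimes\eta,\qquad \alpha:=\frac1\kappa,\qquad
D:=\max_i\max_{X_i\times Y}|x-y|,\qquad L:=\frac{2D}{\min_i\lambda_i}.
\]
The letter $C\ge1$ denotes a constant that may change from line to line. It
depends only on $d$, $\Lambda$, the domains, $\kappa$ and $\min_i\lambda_i$, and
\emph{never on $\epsilon$ or $\delta$}. The norms $\|\cdot\|_r$ are taken with
respect to $\nu_i$, $\eta$ or $\xi_i$, according to the domain of the function.
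All potentials are continuous.

\subsection{The primal problem and the dual functional}

Put $t_-:=\delta\alpha$ and $t_+:=1-\delta(1-\alpha)$. Let $\T$ be the set of
measurable $t:Y\to[t_-,t_+]$ with $\int t\d\eta=\alpha$.

\begin{definition}[Primal problem]
With $\Pi$ denoting the set of couplings, define
\begin{equation}\label{eq:primal}
\V_\epsilon:=\inf\Bigl\{\sum_{i=1}^p\lambda_i
\Bigl[\int c\d\gamma_i+\epsilon\KL(\gamma_i\mid\xi_i)\Bigr]:
t\in\T,\ \gamma_i\in\Pi(\nu_i,\kappa t\eta),\ \gamma_i\le\kappa\xi_i\Bigr\}.
\end{equation}
At a minimizer, the measure $\nu=\kappa t\eta$ is called the barycenter.
\end{definition}

If $\delta=0$, the condition $t\in\T$ only says that $\nu\le\kappa\eta$, which
follows from $\gamma_i\le\kappa\xi_i$. If $\delta=1$, it says that $\nu=\eta$.

Let $E$ be a standard exponential random variable, and set
\[
\theta_\epsilon(z):=\mathbb P(z+\epsilon E\ge0),\qquad
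\Theta_\epsilon(z):=\E\pos{z+\epsilon E}=\int_{-\infty}^z\theta_\epsilon .
\]
Thus $\theta_\epsilon(z)=\min\{1,e^{z/\epsilon}\}$ for $\epsilon>0$, and
$\theta_0=\mathbf 1_{[0,\infty)}$. The capped-exponential conjugate of \cite{MG}
is $\kappa\Theta_\epsilon(\,\cdot-\epsilon\log\kappa)$. Young's inequality for
it reads
\begin{equation}\label{eq:young}
\epsilon q\log q\ge(z+\epsilon+\epsilon\log\kappa)q-\kappa\Theta_\epsilon(z),
\qquad 0\le q\le\kappa .
\end{equation}
Unless $\epsilon=z=0$, equality holds exactly when
$q=\kappa\theta_\epsilon(z)$.

\begin{definition}[Dual functional]
For $\phi_i\in C(X_i)$ and $\psi_i\in C(Y)$, put
$s_i(x,y):=\phi_i(x)+\psi_i(y)-c(x,y)$ and $\bar\psi:=\sum_i\lambda_i\psi_i$.
Define
\begin{align*}
F_i(\phi_i,\psi_i)&:=\int\Theta_\epsilon(s_i)\d\xi_i-\alpha\int\phi_i\d\nu_i,\\
F(\bphi,\bpsi)&:=\sum_{i=1}^p\lambda_iF_i(\phi_i,\psi_i)
-\inf_{t\in\T}\int t\,\bar\psi\d\eta ,\\
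g_i(\phi_i,\psi_i)(x)&:=\int\theta_\epsilon(s_i(x,y))\d\eta(y)-\alpha .
\end{align*}
\end{definition}

The functional $F$ is convex and continuous in the uniform norm. It is unchanged
when a constant is added to some $\phi_i$ and subtracted from $\psi_i$.
Integrating \eqref{eq:young} with $z=s_i$ gives weak duality:
\begin{equation}\label{eq:weak}
\V_\epsilon\ge\epsilon(1+\log\kappa)-\kappa F(\bphi,\bpsi).
\end{equation}
The dual problem is therefore to minimize $F$. Its Taylor remainder involves
\begin{equation}\label{eq:remainder}
\begin{split}
\Rem(z,z')&:=\Theta_\epsilon(z)-\Theta_\epsilon(z')-\theta_\epsilon(z')(z-z')\\
&\phantom{:}=\E\Bigl[\,|z+\epsilon E|\,
\bigl|\theta_0(z+\epsilon E)-\theta_0(z'+\epsilon E)\bigr|\,\Bigr].
\end{split}
\end{equation}

\subsection{Two classical inequalities}

Let $\Omega$ be a bounded connected Lipschitz domain and let $a\in L^2(\Omega)$
have mean $a_\Omega$. Ne\v cas' inequality \cite[Chapter~I, \S2]{GR} states that
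\begin{equation}\label{eq:necas}
\|a-a_\Omega\|_{L^2(\Omega)}\le C_\Omega\max_{1\le j\le d}\
\sup\Bigl\{\int_\Omega a\,\partial_j\zeta\d x:
\zeta\in C_c^\infty(\Omega),\ \|\nabla\zeta\|_{L^2(\Omega)}\le1\Bigr\}.
\end{equation}

If $d\ge3$ and $m\ge0$ satisfies $|\{m>r\}|\le(A/r)^d$ for all $r>0$, then
\begin{equation}\label{eq:hardy}
\int m^2\zeta^2\d x\le C_dA^2\int|\nabla\zeta|^2\d x,
\qquad\zeta\in C_c^\infty(\R^d).
\end{equation}
Indeed, the symmetric decreasing rearrangement of $m$ is at most $C_dA/|x|$. So
\eqref{eq:hardy} follows from Hardy's inequality and the Hardy--Littlewood and
P\'olya--Szeg\H o rearrangement inequalities \cite{LL}.

\section{The clipped Sinkhorn iteration}\label{sec:iteration}

\subsection{Level sets and quantiles}

\begin{lemma}[Level sets]\label{lem:level}
Let $s=\phi+\psi-c$ with arbitrary $\phi\in C(X_i)$ and $\psi\in C(Y)$.
\begin{enumerate}[label=\textup{(\roman*)}]
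\item For $\tau>0$ we have $\xi_i(|s|\le\tau)\le C\omega_d(\tau)$, where
$\omega_1(\tau)=\sqrt\tau$, $\omega_2(\tau)=\tau\log(2+1/\tau)$, and
$\omega_d(\tau)=\tau$ for $d\ge3$. In particular, $\xi_i(s=0)=0$.
\item If $d\ge3$ and $f\in L^2(\nu_i)$, $h\in L^2(\eta)$ are nonnegative, then
the image of $f(x)h(y)\xi_i$ under $s$ has a density bounded by
\[
C\bigl(\|f\|_1\|h\|_1\bigr)^{1-2/d}\bigl(\|f\|_2\|h\|_2\bigr)^{2/d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the image measure in (ii), in any dimension. We can write
$s=x\cdot y+u(x)+v(y)$, and the functions $e^{\mathrm i\beta u}$ and
$e^{\mathrm i\beta v}$ have modulus one. Plancherel's theorem therefore gives
\[
|\widehat\mu(\beta)|\le
\min\bigl\{\|f\|_1\|h\|_1,\ C|\beta|^{-d/2}\|f\|_2\|h\|_2\bigr\}.
\]
For $d\ge3$, integration in $\beta$ and Fourier inversion give (ii). For (i),
take $f=h=1$ and use
$\mu([-\tau,\tau])\le C\tau\int_{|\beta|\le1/\tau}|\widehat\mu|$, which follows
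by testing $\mu$ against the Fej\'er kernel.
\end{proof}

Let $\mu$ be one of $\nu_1,\dots,\nu_p,\eta$, let $f$ be continuous on its
support, and consider the convex function
\begin{equation}\label{eq:J}
J(z):=\int\Theta_\epsilon(f+z)\d\mu-tz .
\end{equation}
For $t\in(0,1)$, its minimizers are the $t$-quantiles of $-f(Z)-\epsilon E$,
where $Z\sim\mu$ is independent of $E$. The support of this random variable is
an interval. Hence there is a unique minimizer $Q_\mu(f,t)$, which is continuous
and nondecreasing in $t$. We extend it by continuity to $t\in[0,1]$. It equals
$-\infty$ if $t=0<\epsilon$; otherwise it is finite and minimizes $J$.
Monotonicity of quantiles gives
\begin{equation}\label{eq:quantile}
|Q_\mu(f,t)-Q_\mu(\tilde f,t)|\le\|f-\tilde f\|_\infty
\end{equation}
whenever the values are finite. For $t>0$ we have $Q_\mu(0,t)=\epsilon\log t$.
By monotonicity and connectedness, $f+Q_\mu(f,t)$ then takes the value
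$\epsilon\log t$ somewhere.

\subsection{The two steps}

Define the \emph{source step} $S\bpsi=(S_i\psi_i)_i$ by
\[
S_i\psi_i(x):=Q_\eta\bigl(\psi_i-c(x,\cdot),\alpha\bigr).
\]
By \eqref{eq:quantile}, $S_i\psi_i$ is $D$-Lipschitz. It is the unique minimizer
of $F_i(\cdot,\psi_i)$. Since $\xi_i(s_i=0)=0$, we have
$g_i(S_i\psi_i,\psi_i)=0$ almost everywhere, also when $\epsilon=0$.

The other step chooses one quantile level $t(y)$ for all the inputs.

\begin{lemma}[Barycenter step]\label{lem:step}
Given $\bphi$, put $U_i(y,t):=Q_{\nu_i}(\phi_i-c(\cdot,y),t)$ and
$\bar U:=\sum_i\lambda_iU_i$. There are $\ell\in\R$ and $t\in\T$ such that, for
all $y\in Y$,
\begin{equation}\label{eq:level}
t(y)>t_-\ \Rightarrow\ \bar U(y,t(y))\le\ell,
\qquad
t(y)<t_+\ \Rightarrow\ \bar U(y,t(y))\ge\ell .
\end{equation}
For any such choice, define $\bpsi=T\bphi$ by $\psi_i(y):=U_i(y,t(y))$. Then
each $\psi_i$ is $L$-Lipschitz, $t$ attains the infimum in $F(\bphi,\bpsi)$, the
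tuple $\bpsi$ minimizes $F(\bphi,\cdot)$, and
\begin{equation}\label{eq:column}
\int\theta_\epsilon(s_i(x,y))\d\nu_i(x)=t(y)\qquad\text{for $\eta$-a.e.\ }y.
\end{equation}
Moreover, for any potentials $(\tilde\bphi,\tilde\bpsi)$,
\begin{equation}\label{eq:first-order}
F(\tilde\bphi,\tilde\bpsi)\ge F(\bphi,\bpsi)+\sum_i\lambda_i
\Bigl[\int(\tilde\phi_i-\phi_i)\,g_i(\phi_i,\psi_i)\d\nu_i
+\int\Rem(\tilde s_i,s_i)\d\xi_i\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
If $\delta=1$, take $t\equiv\alpha$ and any $\ell$. Otherwise let $\ell$ be an
$\alpha$-quantile of $\bar U$ under the product of $\eta$ and the uniform law on
$[t_-,t_+]$. Put
\[
t^<(y):=t_-+\bigl|\{r\in[t_-,t_+]:\bar U(y,r)<\ell\}\bigr|,
\]
and define $t^\le$ in the same way with $\le$ in place of $<$. Since
$t_-+\alpha(t_+-t_-)=\alpha$, we have
$\int t^<\d\eta\le\alpha\le\int t^\le\d\eta$. So a convex combination $t$ of the
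two lies in $\T$. It satisfies \eqref{eq:level} because $\bar U(y,\cdot)$ is
continuous and nondecreasing. If $\epsilon>0$, then \eqref{eq:level} forces
$t(y)>0$. Thus $\psi_i$ is always finite.

Suppose that $t(y)>t(y')$. By \eqref{eq:level},
$\bar U(y,t(y))\le\bar U(y',t(y'))$. Each $U_j$ is nondecreasing in $t$ and
$D$-Lipschitz in $y$, so
\[
0\le\lambda_i\bigl[U_i(y,t(y))-U_i(y,t(y'))\bigr]
\le\bar U(y,t(y))-\bar U(y,t(y'))\le D|y-y'|.
\]
Hence $|\psi_i(y)-\psi_i(y')|\le(D/\lambda_i+D)|y-y'|\le L|y-y'|$. This bound is
immediate if $t(y)=t(y')$.

For $\tilde t\in\T$, \eqref{eq:level} gives $(\tilde t-t)(\bar\psi-\ell)\ge0$, so
$t$ attains the infimum. Let $J_{i,y}$ be the function \eqref{eq:J} for
$\mu=\nu_i$, $f=\phi_i-c(\cdot,y)$ and the level $t(y)$. Using $t$ as a
competitor in $F(\bphi,\tilde\bpsi)$, we get
\begin{equation}\label{eq:decrease}
F(\bphi,\tilde\bpsi)-F(\bphi,\bpsi)\ge\sum_i\lambda_i
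\int\bigl[J_{i,y}(\tilde\psi_i(y))-J_{i,y}(\psi_i(y))\bigr]\d\eta(y)\ge0 .
\end{equation}
Since $\xi_i(s_i=0)=0$, the function $J_{i,y}$ is differentiable at its
minimizer $\psi_i(y)$ for almost every $y$. This gives \eqref{eq:column}.
Finally, \eqref{eq:first-order} follows by using $t$ as a competitor in
$F(\tilde\bphi,\tilde\bpsi)$ and expanding $\Theta_\epsilon(\tilde s_i)$ at
$s_i$. The terms that are linear in $\tilde\bpsi-\bpsi$ cancel by
\eqref{eq:column}.
\end{proof}

Call $(\bphi,\bpsi)$ \emph{controlled} if every $\phi_i$ is $D$-Lipschitz, every
$\psi_i$ is $L$-Lipschitz, and every $s_i$ takes some value in
$[-\log\kappa,0]$. There is a constant $M\le C$ such that $|s_i|\le M$ for all
controlled pairs. If $\bpsi$ is $L$-Lipschitz, then $(S\bpsi,\bpsi)$ is
controlled. If $\bphi$ is $D$-Lipschitz, then $(\bphi,T\bphi)$ is controlled, as
one sees at a point $y$ with $t(y)\ge\alpha$.

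\begin{definition}[Clipped Sinkhorn iteration]\label{def:iteration}
Start from $D$-Lipschitz potentials $\bphi^0$, for instance $\bphi^0=0$, and set
\[
\bpsi^k:=T\bphi^k,\qquad\bphi^{k+1}:=S\bpsi^k,\qquad
\Delta_k:=F(\bphi^k,\bpsi^k)-\inf F .
\]
The current plans are $\gamma_i^k:=\kappa\theta_\epsilon(s_i^k)\xi_i$, where
$s_i^k=\phi_i^k+\psi_i^k-c$. By \eqref{eq:column} they have a common second
marginal $\nu^k=\kappa t^k\eta$ with $t^k\in\T$.
\end{definition}

\subsection{Dual attainment}

\begin{theorem}[Lipschitz dual solutions]\label{thm:attain}
Under Assumption~\ref{ass}, in any dimension, $F$ has a controlled minimizer
with $\bpsi^*=T\bphi^*$ and $\bphi^*=S\bpsi^*$. It gives equality in
\eqref{eq:weak}, and $\gamma_i^*:=\kappa\theta_\epsilon(s_i^*)\xi_i$ is the
unique solution of \eqref{eq:primal}.
\end{theorem}

\begin{proof}
Applying $T$ and then $S$ to a minimizing sequence makes it controlled.
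Normalize it by $\int\phi_i\d\nu_i=0$. The Arzel\`a--Ascoli theorem gives a
minimizer $(\bphi^*,\bpsi)$. Then $(\bphi^*,\bpsi^*)$ with $\bpsi^*:=T\bphi^*$
is also a minimizer, and so $\bphi^*=S\bpsi^*$. The plans $\gamma_i^*$ are
therefore feasible. They give equality in \eqref{eq:young} and, by
Lemma~\ref{lem:step}, in \eqref{eq:weak}. Any other solution must give equality
in \eqref{eq:young} with $z=s_i^*$ almost everywhere. Since
$\xi_i(s_i^*=0)=0$, it coincides with $(\gamma_i^*)$.
\end{proof}

We write $F^*:=\min F$ and denote the barycenter by $\nu^*$. The duality gap in
\eqref{eq:weak} at step $k$ is $\kappa\Delta_k$.

\begin{remark}[The zero-sum normalization]
Let $\delta=0$, and replace $\phi_i^*$ by $\phi_i^*+\ell$ and $\psi_i^*$ by
$\psi_i^*-\bar\psi^*$. This raises $s_i^*$ only where $t=1$, in which case
$s_i^*\ge0$. It lowers $s_i^*$ only where $t=0$, in which case $\epsilon=0$ and
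$s_i^*\le0$. So the plans are unchanged, and equality in \eqref{eq:young}
persists. After adding $\epsilon\log\kappa$ to each $\phi_i^*$, we obtain
Lipschitz maximizers for the dual problem as formulated in \cite{MG}, where
$\sum_i\lambda_i\psi_i=0$ is imposed.
\end{remark}

\section{Quadratic growth of the dual functional}\label{sec:growth}

To justify differentiation, we approximate $\theta_\epsilon$. A \emph{smooth
profile} is a function $\theta\in C^\infty(\R;(0,1))$ with
\begin{equation}\label{eq:profile}
\theta'\ge\theta(1-\theta).
\end{equation}
It is a distribution function with exponential tails, so $\int\theta'=1$. We
define $J$, $Q_\mu$, $F_i$, $g_i$ and $S_i$ for it as before, with
$\Theta(z):=\int_{-\infty}^z\theta$. The constants below do not depend on the
profile.

Put $\epsilon_n:=\max\{\epsilon,1/n\}$ and
$\theta^{(n)}(z):=(1+e^{-nz/\epsilon_n})^{-1/n}$. This function solves
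$\theta'=\epsilon_n^{-1}\theta(1-\theta^n)$, so it is a smooth profile. As
$n\to\infty$, it converges pointwise to $\theta_\epsilon$ and is dominated by
$\min\{1,e^z\}$. Hence the primitives converge locally uniformly. The minimizers
$Q_\mu(f,t)$ converge for $t\in(0,1)$, by convexity and uniqueness. The
$D$-Lipschitz functions $S_i\psi$ therefore converge uniformly. Consequently,
Lemmas~\ref{lem:block} and~\ref{lem:smooth} and
Corollary~\ref{cor:midpoint} need only be proved for smooth profiles.

\subsection{Estimates for one block of potentials}

\begin{lemma}[Convexity in one block]\label{lem:block}
In any dimension, let $f$ be $2L$-Lipschitz, $t\in(0,1)$ and $z_0=Q_\mu(f,t)$.
Then the function \eqref{eq:J} satisfies
\[
t(1-t)\,h^2\le C\bigl[J(z_0+h)-J(z_0)\bigr]\qquad\text{for }|h|\le2M .
\]
\end{lemma}

\begin{proof}
Put $u:=\theta(f+z)$ and $P(z):=\int u\d\mu=J'(z)+t$. By \eqref{eq:profile} and
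the $L^1$ Poincar\'e inequality,
\[
P(1-P)=\int u(1-u)\d\mu+\int(u-P)^2\d\mu
\le P'+C\int|\nabla u|\d\mu\le CP' .
\]
As long as $|P-t|\le t(1-t)/2$, the left-hand side is at least $t(1-t)/2$. Since
$P$ is increasing and $P(z_0)=t$, it follows that
$|J'(z_0+h)|\ge t(1-t)\min\{|h|,1\}/C$. Now integrate in $h$.
\end{proof}

For a smooth profile and $s=\phi+\psi-c$, define
$m(x):=\int\theta'(s(x,y))\d\eta(y)$. If $d\ge3$, then
Lemma~\ref{lem:level}(ii) with $f=\mathbf 1_A$ and $h=1$ gives
\begin{equation}\label{eq:m}
\int_Am\d\nu_i\le C\nu_i(A)^{1-1/d}\qquad\text{for all Borel }A\subset X_i .
\end{equation}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $d\ge3$, $\phi,a\in C(X_i)$ and $\psi,b\in C(Y)$. Then
\begin{gather}
\|g_i(\phi,\psi+b)-g_i(\phi,\psi)\|_2\le C\|b\|_2,\label{eq:cross}\\
F_i(\phi+a,\psi)\le F_i(\phi,\psi)+\int a\,g_i(\phi,\psi)\d\nu_i
+C\|a\|_2^{2-2/d}\|a\|_\infty^{2/d}.\label{eq:taylor}
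\end{gather}
\end{lemma}

\begin{proof}
The pairing of the difference in \eqref{eq:cross} with $f\in L^2(\nu_i)$ is at
most
\[
\int_0^1\!\!\int\theta'(s+\tau b)\,|f(x)|\,|b(y)|\d\xi_i\d\tau
\le C\|f\|_2\|b\|_2 ,
\]
by Lemma~\ref{lem:level}(ii). Next, the second derivative of
$\tau\mapsto F_i(\phi+\tau a,\psi)$ is $\int ma^2\d\nu_i$, where $m$ corresponds
to $s+\tau a$. By \eqref{eq:m} and H\"older's inequality,
\[
\int ma^2\d\nu_i\le C\int_0^{\|a\|_\infty^2}\nu_i(a^2>r)^{1-1/d}\d r
\le C\|a\|_2^{2-2/d}\|a\|_\infty^{2/d}.\qedhere
\]
\end{proof}

\subsection{A Poincar\'e inequality across the free boundary}

The next proposition is the main step. As $\theta$ approaches $\theta_0$, the
weight $\theta'(s)$ concentrates on the free boundary $\{s=0\}$. The hypotheses
place no condition on the second marginal of the plan.

\begin{proposition}[Uniform Poincar\'e inequality]\label{prop:poincare}
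Let $d\ge3$, let $\theta$ be a smooth profile, let $\psi$ be $L$-Lipschitz, and
put $s=S_i\psi+\psi-c$. Then, for all $a\in C(X_i)$ and $b\in C(Y)$,
\[
\Var_{\nu_i}(a)\le C\int\bigl(a(x)+b(y)\bigr)^2\,\theta'(s(x,y))\d\xi_i(x,y).
\]
\end{proposition}

\begin{proof}
Put $\mathcal E(x):=\int(a(x)+b(y))^2\theta'(s(x,y))\d\eta(y)$. We have
$\int\theta(s(x,y))\d\eta(y)=\alpha$ for all $x$. By the implicit function
theorem, $s$ is smooth in $x$, and $\nabla_xs(x,y)=y-y_*(x)$ with
$y_*(x):=x-\nabla S_i\psi(x)$. Differentiating the constraint shows that
$y_*(x)$ is the mean of $y$ with respect to the weight $\theta'(s(x,\cdot))\eta$.
Hence $|\nabla_xs|\le\diam Y$.

\smallskip
\emph{Step 1: averages along segments.}
Fix $y_0,y_1\in Y$, and write $y_\tau:=(1-\tau)y_0+\tau y_1\in Y$ and
$\sigma_\tau(x):=s(x,y_\tau)$. Define the following functions of $x$:
\[
w:=(1-\theta(\sigma_0))\,\theta(\sigma_1),\qquad
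Z:=\int_0^1\theta'(\sigma_\tau)\d\tau,\qquad
G:=\frac1Z\int_0^1\theta'(\sigma_\tau)\,b(y_\tau)\d\tau .
\]
The only term of $s$ that involves both variables is $x\cdot y$. Therefore
$\sigma_\tau-(1-\tau)\sigma_0-\tau\sigma_1$ does not depend on $x$. It follows
that \emph{$w$ and $G$ are smooth functions of the pair
$(\sigma_0(x),\sigma_1(x))$.}

Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme values of
$\tau\mapsto\theta(\sigma_\tau(x))$. Since $\tau\mapsto\sigma_\tau(x)$ is
$C$-Lipschitz, $\theta_{\max}-\theta_{\min}\le CZ$. By \eqref{eq:profile},
$\theta_{\min}(1-\theta_{\max})\le Z$. Thus
\[
w\le\theta_{\max}(1-\theta_{\min})
=(\theta_{\max}-\theta_{\min})+\theta_{\min}(1-\theta_{\max})\le CZ .
\]
Jensen's inequality now gives
$w\,(a+G)^2\le C\int_0^1\theta'(\sigma_\tau)(a+b(y_\tau))^2\d\tau$. If $y_0$ and
$y_1$ are independent with law $\eta$, then the law of $y_\tau$ is at most
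$2^d\Lambda^2\eta$. Using also $w\le1$, we obtain
\begin{equation}\label{eq:segment}
\iint w\,|a+G|\d\eta(y_0)\d\eta(y_1)\le C\sqrt{\mathcal E(x)} .
\end{equation}

\smallskip
\emph{Step 2: divergence-free fields.}
Let $\nabla'$ and $\operatorname{div}'$ act on the first three coordinates of
$x$. For fixed $y_0,y_1$, put
\[
B:=w\,\nabla'\sigma_0\times\nabla'\sigma_1 ,\qquad\text{so that }|B|\le Cw .
\]
The cross product has zero divergence and is orthogonal to $\nabla'\sigma_0$ and
$\nabla'\sigma_1$. It thus remains divergence-free after multiplication by a
smooth function of $(\sigma_0,\sigma_1)$. By Step~1,
\begin{equation}\label{eq:divfree}
\operatorname{div}'B=0,\qquad\operatorname{div}'(GB)=0 .
\end{equation}

\smallskip
\emph{Step 3: reproducing a constant field.}
The measures $\eta_x^1:=\theta(s(x,\cdot))\eta$ and $\eta_x^0:=\eta-\eta_x^1$
have masses $\alpha$ and $1-\alpha$. For $j=0,1$, let $\bar y_x^j$ be the center
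of mass of $\eta_x^j$, and let
\[
\Sigma_x^j:=\int(y-\bar y_x^j)\otimes(y-\bar y_x^j)\d\eta_x^j(y).
\]
A slab of width $r$ has $\eta$-measure at most $Cr$. So at least half of the
mass of $\eta_x^j$ lies at distance at least $1/C$ from any given hyperplane,
and $\Sigma_x^j\ge I/C$. Differentiation under the integral sign shows that the
$x$-derivatives of $\bar y_x^j$ and $\Sigma_x^j$ are bounded by $Cm(x)$. With
$e_1,\dots,e_d$ the standard basis, define
\[
f_0(x,y):=e_2\cdot(\Sigma_x^0)^{-1}(y-\bar y_x^0),\qquad
f_1(x,y):=e_3\cdot(\Sigma_x^1)^{-1}(y-\bar y_x^1),
\]
and $\chi:=f_0(x,y_0)f_1(x,y_1)$. Then
\begin{equation}\label{eq:chi}
|\chi|\le C,\qquad|\nabla_x\chi|\le Cm(x).
\end{equation}
Since $f_j(x,\cdot)$ has zero integral against $\eta_x^j$, the term $y_*(x)$ in
$\nabla_xs$ drops out of the next two integrals:
\[
\int f_0\,\nabla_xs\d\eta_x^0=e_2,\qquad\int f_1\,\nabla_xs\d\eta_x^1=e_3 .
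\]
By bilinearity of the cross product,
\begin{equation}\label{eq:reproduce}
\iint\chi\,B\d\eta(y_0)\d\eta(y_1)=e_2\times e_3=e_1\qquad\text{for every }x .
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
Let $\zeta$ be smooth with compact support in the interior of $X_i$. By
\eqref{eq:reproduce} and the first identity in \eqref{eq:divfree},
\[
\partial_1\zeta=\operatorname{div}'(\zeta e_1)
=\iint\nabla'(\zeta\chi)\cdot B\d\eta\d\eta .
\]
By the second identity, $\int G\,\nabla'(\zeta\chi)\cdot B\d x=0$ for all
$y_0,y_1$. Therefore
\[
\int a\,\partial_1\zeta\d x
=\iiint(a+G)\,\nabla'(\zeta\chi)\cdot B\d\eta\d\eta\d x .
\]
Using \eqref{eq:chi} and \eqref{eq:segment}, we get
\[
\Bigl|\int a\,\partial_1\zeta\d x\Bigr|
\le C\int\bigl(|\nabla\zeta|+m|\zeta|\bigr)\sqrt{\mathcal E}\d x .
\]
Taking $A=\{m>r\}$ in \eqref{eq:m} gives $|\{x\in X_i:m(x)>r\}|\le(C/r)^d$. By
\eqref{eq:hardy}, the right-hand side above is thus at most
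$C\|\nabla\zeta\|_{L^2}(\int\mathcal E\d\nu_i)^{1/2}$. Permuting the coordinates
gives the same bound for every $\partial_j\zeta$. The claim follows from
\eqref{eq:necas}.
\end{proof}

\subsection{The growth inequality}

Write $H_i(\psi):=F_i(S_i\psi,\psi)=\min_\phi F_i(\phi,\psi)$.

\begin{corollary}[Midpoint convexity]\label{cor:midpoint}
Let $d\ge3$, let $\psi^{(0)}$ and $\psi^{(1)}$ be $L$-Lipschitz, and put
$\psi^{(\tau)}:=(1-\tau)\psi^{(0)}+\tau\psi^{(1)}$. Then
\[
\Var_{\nu_i}\bigl(S_i\psi^{(3/4)}-S_i\psi^{(1/4)}\bigr)
\le C\bigl[H_i(\psi^{(0)})+H_i(\psi^{(1)})-2H_i(\psi^{(1/2)})\bigr].
\]
\end{corollary}

\begin{proof}
For a smooth profile, put $h(\tau):=H_i(\psi^{(\tau)})$,
$b:=\psi^{(1)}-\psi^{(0)}$, $a_\tau:=\partial_\tau S_i\psi^{(\tau)}$, and
$s_\tau:=S_i\psi^{(\tau)}+\psi^{(\tau)}-c$. The identity
$\int\theta(s_\tau)\d\eta=\alpha$ gives $h'=\int b\,\theta(s_\tau)\d\xi_i$ and
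$\int(a_\tau+b)\theta'(s_\tau)\d\eta=0$. By Proposition~\ref{prop:poincare},
\[
h''(\tau)=\int(a_\tau+b)^2\theta'(s_\tau)\d\xi_i\ge\Var_{\nu_i}(a_\tau)/C .
\]
The bracket in the statement equals $\int_0^1\min\{\tau,1-\tau\}h''\d\tau$, which
is at least $\frac14\int_{1/4}^{3/4}h''\d\tau$. We conclude by convexity of the
variance.
\end{proof}

\begin{theorem}[Quadratic growth]\label{thm:growth}
Let Assumption~\ref{ass} hold with $d\ge3$. For all $D$-Lipschitz $\bphi$ and
all $\bpsi$,
\begin{equation}\label{eq:growth}
\sum_i\lambda_i\Var_{\nu_i}(\phi_i-\phi_i^*)\le C\bigl[F(\bphi,\bpsi)-F^*\bigr].
\end{equation}
In particular, each $\phi_i^*$ is unique up to an additive constant. For all
potentials $(\bphi,\bpsi)$,
\begin{equation}\label{eq:tv}
\sum_i\lambda_i\|\theta_\epsilon(s_i)-\theta_\epsilon(s_i^*)\|_1^2
\le C\bigl[F(\bphi,\bpsi)-F^*\bigr].
\end{equation}
\end{theorem}

\begin{proof}
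For \eqref{eq:growth} we may replace $\bpsi$ by $T\bphi$, so that the pair is
controlled. Let $\Delta:=F(\bphi,\bpsi)-F^*$, and let
$(\bphi^{(\tau)},\bpsi^{(\tau)})$ be the segment from $(\bphi^*,\bpsi^*)$ to
$(\bphi,\bpsi)$. By convexity,
\begin{equation}\label{eq:sandwich}
F^*\le F(S\bpsi^{(\tau)},\bpsi^{(\tau)})
\le F(\bphi^{(\tau)},\bpsi^{(\tau)})\le F^*+\Delta .
\end{equation}
The function $r_i^{(\tau)}:=\phi_i^{(\tau)}-S_i\psi_i^{(\tau)}$ is bounded by
$2M$, because it is the difference of two functions $s_i$ that are bounded by
$M$. Lemma~\ref{lem:block} with $t=\alpha$, applied at each $x$, and
\eqref{eq:sandwich} give
\[
\sum_i\lambda_i\|r_i^{(\tau)}\|_2^2\le C\Delta .
\]
Next, $F(S\bpsi,\bpsi)$ is the sum of $\sum_i\lambda_iH_i(\psi_i)$ and a convex
function of $\bpsi$. So \eqref{eq:sandwich} also gives
\[
\sum_i\lambda_i\bigl[H_i(\psi_i^{(0)})+H_i(\psi_i^{(1)})
-2H_i(\psi_i^{(1/2)})\bigr]\le2\Delta .
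\]
Now \eqref{eq:growth} follows from Corollary~\ref{cor:midpoint} and the identity
\[
\tfrac12(\phi_i-\phi_i^*)=r_i^{(3/4)}-r_i^{(1/4)}
+\bigl(S_i\psi_i^{(3/4)}-S_i\psi_i^{(1/4)}\bigr).
\]
Every minimizer satisfies $\bphi=S\bpsi$ and hence is $D$-Lipschitz in $\bphi$.
This proves the uniqueness statement.

For \eqref{eq:tv}, apply \eqref{eq:first-order} at $(\bphi^*,\bpsi^*)$, where
$g_i=0$. This gives
\[
F(\bphi,\bpsi)-F^*\ge\sum_i\lambda_i\int\Rem(s_i,s_i^*)\d\xi_i .
\]
For a fixed value of $E$, let $A_E$ be the set on which
$\theta_0(s_i+\epsilon E)\ne\theta_0(s_i^*+\epsilon E)$. By
Lemma~\ref{lem:level}(i),
\[
\int_{A_E}|s_i+\epsilon E|\d\xi_i
\ge\sup_{\tau>0}\tau\bigl(\xi_i(A_E)-C\tau\bigr)=\frac{\xi_i(A_E)^2}{4C}.
\]
Take expectations, and use \eqref{eq:remainder} together with
$\|\theta_\epsilon(s_i)-\theta_\epsilon(s_i^*)\|_1\le\E\,\xi_i(A_E)$.
\end{proof}

\section{Convergence rates and the zero-regularization limit}\label{sec:rates}

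\begin{theorem}[Rates independent of the regularization]\label{thm:rates}
Let Assumption~\ref{ass} hold with $d\ge3$. There is a constant $C$, independent
of $\epsilon,\delta\in[0,1]$ and of the $D$-Lipschitz initialization, such that
the clipped Sinkhorn iteration satisfies
\begin{align}
\Delta_k&\le C\,k^{-(d+2)}&&(k\ge1),\label{eq:poly}\\
\Delta_{k+1}&\le\bigl(1-\max\{\epsilon,\delta\}/C\bigr)\Delta_k&&(k\ge0).
\label{eq:geom}
\end{align}
Moreover, for every $i$ and $k$,
\begin{equation}\label{eq:errors}
\|\nu^k-\nu^*\|_{\TV}^2+\|\gamma_i^k-\gamma_i^*\|_{\TV}^2
+\Var_{\nu_i}(\phi_i^k-\phi_i^*)\le C\Delta_k .
\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{eq:errors} follows from Theorem~\ref{thm:growth}, since passing
to a marginal does not increase total variation.

Let $g_i^k:=g_i(\phi_i^k,\psi_i^k)$, and let $a_i^k$ be $\phi_i^k-\phi_i^*$ minus
its $\nu_i$-mean. By \eqref{eq:column},
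$\int g_i^k\d\nu_i=\int t^k\d\eta-\alpha=0$. So \eqref{eq:first-order}, applied
at $(\bphi^k,\bpsi^k)$ with the optimal pair as competitor, gives the first of
the following inequalities. The second is \eqref{eq:growth}.
\begin{equation}\label{eq:basic}
\Delta_k\le\sum_i\lambda_i\int a_i^kg_i^k\d\nu_i,
\qquad
\sum_i\lambda_i\|a_i^k\|_2^2\le C\Delta_k .
\end{equation}
Since both steps are exact minimizations, for every $\tau>0$ we have
\begin{equation}\label{eq:trial}
\Delta_{k+1}\le F(\bphi^{k+1},\bpsi^k)-F^*
\le F(\bphi^k-\tau\boldsymbol a^k,\bpsi^k)-F^* .
\end{equation}

\emph{The polynomial rate.} The function $a=a_i^k$ is $2D$-Lipschitz and has mean
zero. Hence $|a|\ge\|a\|_\infty/2$ on the intersection of $X_i$ with a ball of
radius $r=\|a\|_\infty/(4D)\le\diam X_i$ centered in $X_i$. This set has
measure at least $r^d/C$, so $\|a\|_\infty^{d+2}\le C\|a\|_2^2$. With
$\beta:=1/(d+2)$, it follows that
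\[
\|a\|_2^{2-2/d}\|a\|_\infty^{2/d}\le C\bigl(\|a\|_2^2\bigr)^{1-\beta}.
\]
By \eqref{eq:trial}, \eqref{eq:taylor} and \eqref{eq:basic},
\[
\Delta_{k+1}\le(1-\tau)\Delta_k+C\tau^2\Delta_k^{1-\beta}.
\]
Optimizing in $\tau$ gives $\Delta_{k+1}\le\Delta_k(1-\Delta_k^\beta/C)$. As long
as the gaps are positive, this implies
$\Delta_{k+1}^{-\beta}\ge\Delta_k^{-\beta}+\beta/C$, and \eqref{eq:poly} follows.

\emph{The factor $1-\epsilon/C$.} If $\epsilon>0$, then $\theta_\epsilon$ is
$1/\epsilon$-Lipschitz, so the last term in \eqref{eq:taylor} may be replaced by
$\|a\|_2^2/(2\epsilon)$. The same argument gives
$\Delta_{k+1}\le(1-\tau+C\tau^2/\epsilon)\Delta_k$. Take $\tau=\epsilon/(2C)$.

\emph{The factor $1-\delta/C$.} Let $\delta>0$ and $b_i:=\psi_i^{k+1}-\psi_i^k$.
Since $g_i(\phi_i^{k+1},\psi_i^k)=0$, the estimate \eqref{eq:cross} gives
$\|g_i^{k+1}\|_2\le C\|b_i\|_2$. By \eqref{eq:basic} and the Cauchy--Schwarz
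inequality,
\[
\Delta_{k+1}\le C\sum_i\lambda_i\|g_i^{k+1}\|_2^2\le C\sum_i\lambda_i\|b_i\|_2^2 .
\]
The pairs $(\bphi^{k+1},\bpsi^k)$ and $(\bphi^{k+1},\bpsi^{k+1})$ are controlled,
so $|b_i|\le2M$. By concavity, $t(1-t)\ge\delta\alpha(1-\alpha)$ on $[t_-,t_+]$.
Thus \eqref{eq:decrease} and Lemma~\ref{lem:block} give
\[
\delta\sum_i\lambda_i\|b_i\|_2^2
\le C\bigl[F(\bphi^{k+1},\bpsi^k)-F(\bphi^{k+1},\bpsi^{k+1})\bigr]
\le C(\Delta_k-\Delta_{k+1}).
\]
Hence $\delta\Delta_{k+1}\le C(\Delta_k-\Delta_{k+1})$, which completes the proof
of \eqref{eq:geom}.
\end{proof}

The same estimates compare the solutions for different values of $\epsilon$.

\begin{corollary}[Zero regularization]\label{cor:zero}
Let Assumption~\ref{ass} hold with $d\ge3$, and let $\gamma^*_{i,\epsilon}$ be the
optimal plans at regularization $\epsilon$. Then
\[
0\le\V_0+\epsilon\log\kappa-\V_\epsilon\le C\epsilon^2,
\qquad
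\|\gamma^*_{i,\epsilon}-\gamma^*_{i,0}\|_{\TV}\le C\epsilon .
\]
\end{corollary}

\begin{proof}
Write $F^\epsilon$ for $F$. By the definition of $\Theta_\epsilon$,
$F^\epsilon(\bphi,\bpsi)=\alpha\epsilon+\E F^0(\bphi+\epsilon E,\bpsi)$. The
function $z\mapsto F^0(\bphi+z,\bpsi)$ is convex, and its derivative is
$C$-Lipschitz by Lemma~\ref{lem:level}. Hence, for all potentials,
\[
0\le F^\epsilon(\bphi,\bpsi)-\alpha\epsilon-F^0(\bphi+\epsilon,\bpsi)
\le C\epsilon^2 .
\]
Minimizing and using Theorem~\ref{thm:attain} gives the first claim. It also
shows that $(\bphi^*_\epsilon+\epsilon,\bpsi^*_\epsilon)$ minimizes $F^0$ up to
$C\epsilon^2$. By \eqref{eq:tv},
$\|\theta_0(s^*_{i,\epsilon}+\epsilon)-\theta_0(s^*_{i,0})\|_1\le C\epsilon$.
Finally, Lemma~\ref{lem:level} gives
$\|\theta_\epsilon(s^*_{i,\epsilon})-\theta_0(s^*_{i,\epsilon}+\epsilon)\|_1
\le C\epsilon\,\E|E-1|$.
\end{proof}

\section{Dimensions one and two}\label{sec:low}

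The iteration has a rate independent of $\epsilon$ in every dimension.

\begin{proposition}[Sublinear rates]\label{prop:low}
Under Assumption~\ref{ass}, for $k\ge1$ we have $\Delta_k\le Ck^{-1/2}$ if $d=1$,
and $\Delta_k\le Ck^{-1}\log(2+k)$ if $d=2$.
\end{proposition}

\begin{proof}
The first inequality in \eqref{eq:basic} and the bound \eqref{eq:trial} hold in
any dimension, and $|a_i^k|\le C$. By \eqref{eq:remainder} and
Lemma~\ref{lem:level}(i),
\[
\int\Rem(s_i^k-\tau a_i^k,s_i^k)\d\xi_i
\le C\tau\,\E\,\xi_i\bigl(|s_i^k+\epsilon E|\le C\tau\bigr)
\le C\tau\,\omega_d(\tau).
\]
Hence $\Delta_{k+1}\le(1-\tau)\Delta_k+C\tau\omega_d(\tau)$. With $\tau=2/(k+2)$,
this gives
\[
(k+1)(k+2)\Delta_{k+1}\le k(k+1)\Delta_k+C(k+1)\,\omega_d\bigl(1/(k+1)\bigr).
\]
Summation yields $\Delta_k\le C\omega_d(1/k)$.
\end{proof}

However, the three coordinates used in Proposition~\ref{prop:poincare} are
needed. In the following example, the free boundary links each line through the
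origin to the perpendicular line, and different pairs of lines communicate only
through the origin.

\begin{theorem}[No uniform contraction in the plane]\label{thm:disc}
Let $d=2$, $p=1$, $\delta=1$ and $\kappa=2$, and let $\nu_1=\eta$ be the uniform
measure on the unit disc. There are no constants $A$ and $\rho<1$ such that
$\Delta_k\le A\rho^k\Delta_0$ for all $k$, all $\epsilon\in(0,1]$ and all
$D$-Lipschitz initializations.
\end{theorem}

\begin{proof}
We drop the index $i$ and again write $F^\epsilon$ for $F$. The pair
$\phi^*=|x|^2/2$, $\psi^*=|y|^2/2$ has $s^*=x\cdot y$, and $2\theta_0(s^*)\xi$ is
a feasible plan. Therefore
\begin{equation}\label{eq:disc}
F^0(\phi,\psi)-F^0(\phi^*,\psi^*)
=\int|s|\,\bigl|\theta_0(s)-\theta_0(x\cdot y)\bigr|\d\xi .
\end{equation}
So $(\phi^*,\psi^*)$ minimizes $F^0$. Any minimizer has $s\ge0$ on
$\{x\cdot y>0\}$ and $s\le0$ on $\{x\cdot y<0\}$. By continuity $s(x,0)=0$ for
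all $x$, so $\phi-\phi^*$ is constant.

For $\tau\in(0,1/2)$, let
\[
a(x):=\tfrac14\min\{|x|,\tau\}\cos(2\arg x),\qquad\phi^0:=\phi^*+a .
\]
Then $\phi^0$ is Lipschitz with constant at most $3/2<D$, and
$\Var_\eta(a)\ge\tau^2/64$. If $|x||y|>\tau$, then $|x|,|y|>\tau$, and the
formula for a sum of cosines gives
\[
|a(x)+a(y)|\le\tfrac\tau2\,|\cos(\arg x-\arg y)|\le\tfrac12|x\cdot y| .
\]
For the pair $(\phi^*+a,\psi^*+a)$, the integrand in \eqref{eq:disc} thus
vanishes outside $\{|x||y|\le\tau\}$. This set has measure
$\tau^2(1+2\log(1/\tau))$, and on it the integrand is at most
$|a(x)+a(y)|\le\tau/2$. Since $|F^\epsilon-F^0|\le\epsilon$, we obtain
\[
\Delta_0\le C\tau^3\log(1/\tau)+2\epsilon .
\]

Suppose that $A$ and $\rho$ exist. Lemma~\ref{lem:block}, applied to the source
step, gives $\|\phi^{k+1}-\phi^k\|_2^2\le C\Delta_k$. Summing a geometric series,
\[
\|\phi^k-\phi^0\|_2^2\le A'\bigl(\tau^3\log(1/\tau)+\epsilon\bigr)
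\qquad\text{for all }k,
\]
with $A'$ independent of $k$, $\tau$ and $\epsilon$. Fix $\tau$, and let
$\epsilon\to0$ and $k\to\infty$. The pairs $(\phi^k,\psi^k)$ are controlled and
bounded, and $\Delta_k\to0$. So a subsequence converges uniformly to a minimizer
of $F^0$, whose first component is $\phi^*$ plus a constant. Hence
$\tau^2/64\le A'\tau^3\log(1/\tau)$, which is false for small $\tau$.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

Entropy was added to the capacity-constrained barycenter problem in order to
make it tractable. Under Assumption~\ref{ass} and in dimension at least three,
the capacity already has that effect. It gives the dual functional enough
smoothness and enough convexity for block minimization to converge quickly at
$\epsilon=0$. The entropy changes the optimal plans by $O(\epsilon)$ and is not
needed for \eqref{eq:poly} or, when $\delta>0$, for geometric convergence.

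Our constants grow with $\kappa$, so the results give no rate for unconstrained
transport. Their sharp dependence on $\kappa$ remains to be found. We have also
analyzed only the iteration with exact integrals. A discretized version requires
a separate study, because Lemma~\ref{lem:level} fails for atomic measures.

The main question left open is whether the contraction is uniform in $\epsilon$
when $\delta=0$. Quadratic growth holds in that case. The loss comes only from
the source points at which $m$ is large, combined with the regions where the
density of the barycenter is close to $0$ or $\kappa$. Two further extensions
need new arguments. For variable capacity densities, the Lipschitz bound on the
iterates no longer follows from \eqref{eq:quantile}. For other costs, one needs
a substitute for the segments in Proposition~\ref{prop:poincare}.

\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier, Barycenters in the Wasserstein space,
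\emph{SIAM J. Math. Anal.} 43 (2011), 904--924.

\bibitem{BCCNP} J.-D.~Benamou, G.~Carlier, M.~Cuturi, L.~Nenna and G.~Peyr\'e,
Iterative Bregman projections for regularized transportation problems,
\emph{SIAM J. Sci. Comput.} 37 (2015), A1111--A1138.

\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright, Multidimensional van der
Corput and sublevel set estimates, \emph{J. Amer. Math. Soc.} 12 (1999),
981--1015.

\bibitem{Carlier} G.~Carlier, On the linear convergence of the multimarginal
Sinkhorn algorithm, \emph{SIAM J. Optim.} 32 (2022), 786--794.

\bibitem{CDV} L.~Chizat, A.~Delalande and T.~Va\v skevi\v cius, Sharper
exponential convergence rates for Sinkhorn's algorithm in continuous settings,
arXiv:2407.01202.

\bibitem{Cuturi} M.~Cuturi, Sinkhorn distances: lightspeed computation of optimal
transport, \emph{Advances in Neural Information Processing Systems} 26, 2013.

\bibitem{DM} A.~Delalande and Q.~M\'erigot, Quantitative stability of optimal
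transport maps under variations of the target measure, \emph{Duke Math. J.} 172
(2023), 3321--3357.

\bibitem{FL} J.~Franklin and J.~Lorenz, On the scaling of multidimensional
matrices, \emph{Linear Algebra Appl.} 114/115 (1989), 717--735.

\bibitem{GR} V.~Girault and P.-A.~Raviart, \emph{Finite Element Methods for
Navier--Stokes Equations}, Springer, 1986.

\bibitem{GNR} A.~Gonz\'alez-Sanz, M.~Nutz and A.~Riveros Valdevenito, Linear
convergence of gradient descent for quadratically regularized optimal transport,
preprint, 2025.

\bibitem{KM} J.~Korman and R.~J.~McCann, Optimal transportation with capacity
constraints, \emph{Trans. Amer. Math. Soc.} 367 (2015), 1501--1521.

\bibitem{KMS} J.~Korman, R.~J.~McCann and C.~Seis, Dual potentials for capacity
constrained optimal transport, \emph{Calc. Var. Partial Differential Equations}
54 (2015), 573--584.

\bibitem{LL} E.~H.~Lieb and M.~Loss, \emph{Analysis}, 2nd ed., American
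Mathematical Society, 2001.

\bibitem{LH} W.~A.~Light and S.~M.~Holland, The $L_1$-version of the
Diliberto--Straus algorithm in $C(T\times S)$, \emph{Proc. Edinburgh Math. Soc.}
27 (1984), 31--45.

\bibitem{MG} C.~Malagoda Gamage, Capacity-constrained Wasserstein barycenters:
existence, duality, and entropic regularization, arXiv:2609.19054.

\bibitem{MG2} C.~Malagoda Gamage, Continuous dual maximizers for fixed-reference
entropy-regularized Wasserstein barycenters, arXiv:2609.20316.

\bibitem{Peyre} G.~Peyr\'e, Robust sublinear convergence rates for iterative
Bregman projections, arXiv:2602.01372.

\bibitem{Tukey} J.~W.~Tukey, \emph{Exploratory Data Analysis}, Addison-Wesley,
1977.

\bibitem{Wu} T.~Wu et al., The double regularization method for capacity
constrained optimal transport, preprint, 2023.

\end{thebibliography}

\end{document}
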